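# Stationary Infinite Programs with Convex Semialgebraic Constraints: A Decision Procedure

Claude

*Autonomous unpublished manuscript*

**Summary:** It is decidable whether a convex semialgebraic relation with rational coefficients admits an infinite trajectory. In continuous time, a convex semialgebraic relation that has a trajectory of at most exponential growth also has one given by transseries.

## 1. Introduction

Let $R\subset\mathbb R^m\times\mathbb R^m$ be convex, for instance the technology of a model in activity analysis. We ask whether the system

$$(x_t,x_{t+1})\in R,\qquad t=0,1,2,\dots \tag{1}$$

or its continuous analogue

$$(x(t),x'(t))\in R\quad\text{for almost all } t\ge0 \tag{2}$$

has a solution. No initial value is prescribed, and $x$ in (2) is locally absolutely continuous.

Lehmann and Oettli [1] treat the solvability of finite systems over non-polyhedral cones by a theorem of the alternative and a key-theorem. They expected the latter to be confined to finite dimension, and they point to the difficulty of non-closed linear images. For (1), finite certificates of the usual kind are indeed insufficient. The system $0\le x_{t+1}\le x_t-1$ has no solution, although each of its finite subsystems has one.

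In program verification, (1) is the termination problem for constraint loops. Tiwari [2] and Braverman [3] decided it for affine maps on polyhedra. The paper [4] characterizes solvability for $m\le2$ when $R$ is a compact convex set plus a closed convex cone. The general polyhedral case was settled recently [5], [6]; there a solvable system has an exponential-polynomial solution [5]. Without convexity the problem is undecidable [7, Section 3.3]. For (2), the case of affine vector fields on polyhedra is decided in [8].

We prove the following for all convex semialgebraic $R$, closed or not, in any dimension.

* Solvability of (1) is decidable if $R$ is given with rational coefficients. In a semialgebraic family of such sets, the solvable members form a semialgebraic set (theorem 3).
* If (2) has a solution of at most exponential growth, then it has a transseries solution of at most exponential growth. The existence of such solutions is decidable for rational data (theorem 2).

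Exponential polynomials no longer suffice. The inequality $x_{t+1}\ge x_t^2+1$ forces doubly exponential growth. The convex system

$$\tau'=1,\quad u'\le-u^2,\quad w'\le u,\quad \tau p'\le-p^2,\quad pw\ge1,\quad \tau,u,w,p>0$$

is solved by $(t,1/t,\log t,1/\log t)$ for $t\ge2$, and every solution has $w=\log t+O(1)$.

Aschenbrenner, van den Dries and van der Hoeven showed that solvability in transseries, or equivalently in Hardy fields, is decidable [9], [11]. Our task is to pass from an arbitrary solution to such a non-oscillating one. We rescale the solution by its own orders of growth, average, change to logarithmic time, and repeat. A compactness argument then makes the resulting approximate solutions exact. The quotients of cones used below are in the spirit of facial reduction [13]. Lemma 4 adapts the saturation of lattices in [14], and lemma 5 uses a variant of Pólya's peaks. The results are applied to a vector-maximum problem with infinite horizon.

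## 2. Prerequisites

For a closed convex cone $Q$ we write $Q^+$ for the polar and $Q^o$ for the interior. The *depth* of $z$ is $\min\{\zeta^Tz\mid\zeta\in Q^+,|\zeta|=1\}$, with $\min\emptyset=\infty$. It is concave and positively homogeneous, and it is positive exactly on $Q^o$.

Estimates for functions are meant for large $t$. *Subexponential* means $O(e^{\varepsilon t})$ for all $\varepsilon>0$. To *mollify* is to convolve with a smooth probability density of compact support. This preserves membership in any convex set.

i) Let $\mathbb T$ be the ordered differential field of transseries in $t$, with the bounded elements as valuation ring. Put $\ell_0=t$ and $\ell_{k+1}=\log\ell_k$. Every positive unbounded element exceeds some $\ell_k$.

A *pre-H-field* is an ordered differential field with a convex valuation ring $\mathcal O$ having the following property: if $f\in\mathcal O$ and $g>\mathcal O$, then $g'>0$ and $f'g/g'$ lies in the maximal ideal. We use three facts from [9, Section 10.5, Chapters 15 and 16].

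* A finite system of polynomial differential equations and inequalities over $\mathbb T$ that is solvable in a pre-H-field extending $\mathbb T$ is solvable in $\mathbb T$.
* The first-order theory of $\mathbb T$ is decidable.
* Subsets of $\mathbb R^k$ definable in $\mathbb T$ are semialgebraic.

Moreover $\mathbb T$ is isomorphic to a Hardy field of analytic germs at $+\infty$ [10].

ii) Let $\mathbb E_k$ be the field of Hahn series in the monomials $\ell_0^{\gamma_0}\cdots\ell_k^{\gamma_k}$, $\gamma_i\in\mathbb R$. Put

$$\mathbb F=\mathbb R[[e^{\mathbb Rt}]]\ \subset\ \mathbb L=\bigcup_k\mathbb E_k[[e^{\mathbb Rt}]]\ \subset\ \mathbb T .$$

These fields are real closed. For $f\in\mathbb L$ let $\operatorname{ord}f$ be the leading exponent of $e^t$.

By [10], after rescaling monomials, we regard $\mathbb F$ as a Hardy field in which $e^{\gamma t}$ has its usual meaning. A semialgebraic statement with parameters in $\mathbb F$ then holds in $\mathbb F$ if and only if it holds for all large real $t$. It suffices that it hold for arbitrarily large $t$. By elimination, a finite-dimensional real subspace of $\mathbb F$ has a basis with distinct orders.

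The field $\mathbb F$ is spherically complete with value group $\mathbb R$. Hence an ultrametric seminorm $\omega$ on $\mathbb F^k$, written logarithmically, has an orthonormal basis modulo its kernel: $\omega(\sum f_i\eta_i)=\max\operatorname{ord}f_i$. Such a basis of a subspace extends to one of the whole space [12, Chapter 5].

iii) Let $Q(t)$ be closed convex cones defined semialgebraically over $\mathbb F$. Then $Q(t)$ converges exponentially fast to a semialgebraic cone $Q_0$, in the Hausdorff distance of the intersections with the unit ball.

Indeed, for real $v$ the bounded element $\operatorname{dist}(v,Q(t))$ of $\mathbb F$ converges, so the limit $Q_0$ exists. We have $v\in Q_0$ if and only if this element is smaller than every real $\rho>0$. The sign of a polynomial over $\mathbb F$ at real arguments is a semialgebraic function of these, as a basis with distinct orders shows. So $Q_0$ is semialgebraic. The Hausdorff distance therefore belongs to $\mathbb F$, and it tends to zero.

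iv) For a real semialgebraic function $h(a,\rho)$ there is an integer $L\ge1$ such that, for each $a$, $|h(a,\rho)|\le\rho^{-L}$ for all sufficiently small $\rho>0$. For rational data $L$ can be found by trying $1,2,\dots$ with Tarski's algorithm.

In particular, let $Q$ be semialgebraic with $Q^o\neq\emptyset$, and let $U$ be a subspace. For a suitable $L$ and all small $\rho$ we have:

*If $|v|\le1$ and $v$ has depth $\ge\rho$ in $\overline{Q+U}$, then $v+u$ has depth $\ge\rho^L$ in $Q$ for some $u\in U$ with $|u|\le\rho^{-L}$.*

This follows because these $v$ form a compact subset of $Q^o+U$. The exponent $L$ is uniform in semialgebraic families.

v) For a locally integrable function $f$, let $\operatorname{ord}f$ be the infimum of all $\gamma$ such that, for some $k$ and $c$,

$$\Big|\int f\psi\Big|\le c\,e^{\gamma a}\|\psi\|_{C^k}$$

for all large $a$ and all smooth $\psi$ supported in $[a,a+2]$. For vectors we take the maximum over the entries. On $\mathbb F$ this agrees with ii). We have

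$$\operatorname{ord}f'\le\operatorname{ord}f\le\operatorname{ord}|f|,\qquad \operatorname{ord}(hf)=\operatorname{ord}h+\operatorname{ord}f\quad(0\ne h\in\mathbb F).$$

For $f\ge0$, $\operatorname{ord}f=\limsup a^{-1}\log\int_a^{a+1}f$. We put $\deg f=\operatorname{ord}|f(e^s)|$, the order being taken in $s$.

vi) $D$ denotes either $d/dt$ (*continuous case*) or the difference $Df(t)=f(t+1)-f(t)$ (*discrete case*). Consider $Dx=Mx+r$.

(a) Suppose $M(t)$ converges and $r=O(e^{-\delta t})$, where $\delta$ avoids a finite set depending on $\lim M$. Then there is a solution $O(e^{-\delta t})$. This follows from variation of constants for $\lim M$ and a Neumann series on a distant half-line. In the continuous case, bounds for derivatives follow from the equation.

(b) If $M$ is a complex constant and $r=O(t^\gamma)$, there is a solution $O(t^{\gamma+2})$. If all derivatives of $r$ are $O(t^\gamma)$, all derivatives of the solution can be taken $O(t^{\gamma+2})$. For a constant $d\times d$ matrix the loss is thus at most $t^{2d}$.

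(c) In the continuous case, let $M$ and $r$ have entries in $\mathbb L$, with $M$ bounded. Then there is a solution over $\mathbb L$ with $\operatorname{ord}x\le\operatorname{ord}r$.

To prove (c), write $M=M^0+M^1$ with $M^0$ over $\mathbb E_k$ and $\operatorname{ord}M^1<0$. If $\gamma$ is not an eigenvalue of $\lim M^0$, then $D+\gamma-M^0$ acts invertibly on leading coefficients. By spherical completeness it is surjective over each $\mathbb E_j$, $j\ge k$. For the finitely many other real $\gamma$ it is surjective over $\bigcup_j\mathbb E_j$, because this field is newtonian and hence linearly surjective [9, Theorem 15.0.1, Sections 14.2 and 5.4]. Now solve

$$(D-M^0)x_0=r,\qquad (D-M^0)x_{i+1}=M^1x_i$$

coefficient by coefficient. The orders tend to $-\infty$, so exceptional exponents occur only finitely often. Thus $\sum x_i$ has entries in $\mathbb L$.

## 3. Lemmas

We study systems $\Sigma$ of the form

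$$D(Ey)=By,\qquad Cy\in Q. \tag{3}$$

Here $E,B:V\to X$ and $C:V\to Z$ are linear, $E$ is surjective, and $Q\subset Z$ is a closed convex semialgebraic cone. We put $d=\dim X$ and $n=\dim Z$. The data are constant unless stated otherwise.

Solutions are locally integrable functions on a half-line, with $Ey$ locally absolutely continuous in the continuous case. In the discrete case sequences give step functions, and functions give sequences by restriction. The depth of $y$ means that of $Cy$. To *correct* an approximate solution of the equation, we add $E^-x$. Here $E^-$ is a right inverse of $E$, and $x$ is obtained from vi) with $M=BE^-$.

We call $\Sigma$ *critical* if it has a subexponential solution with

$$Cy\in Q^o,\qquad \operatorname{ord}\zeta^TCy=0\quad\text{for all }\zeta\in Q^+\setminus\{0\}.$$

Such a solution is also called critical. For a subspace $U\subset Z$, we obtain $\Sigma/U$ by replacing $Q$ by $\overline{Q+U}$ and dividing $Z$ by the lineality space of this cone. A critical solution of $\Sigma$ is critical for $\Sigma/U$.

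**Lemma 1:** Let $y$ solve the equation in (3). Let $z$ arise from $Cy$ by translations, linear combinations, local $L^1$ limits and mollification. If $z$ and all its derivatives are $O(t^\gamma)$, then $z=Cy_1$, where $y_1$ solves the equation and is $O(t^{\gamma+2d})$ with all its derivatives. In the discrete case, if $z$ grows at most exponentially, then $z=Cy_1$ for a solution $y_1$ of the equation that grows at most exponentially.

Proof: Bring the polynomial matrix $\binom{DE-B}{C}$ into Smith form. Its zero rows impose equations with constant coefficients on $z$, and these survive the listed operations. The other rows are scalar equations of order at most $d$. Factor them, apply vi)(b), and take real parts. Scalar recurrences also preserve exponential growth.

**Lemma 2:** Suppose that functions $w$ and $q$ satisfy $q\in Q$ and

$$\operatorname{ord}w\le0,\quad\operatorname{ord}|q|\le0,\quad\operatorname{ord}(D(Ew)-Bw)<0,\quad\operatorname{ord}(Cw-q)<0.$$

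Suppose also that $\operatorname{ord}\zeta^Tq=0$ for all $\zeta\in Q^+\setminus\{0\}$. Then for every $\varepsilon>0$, $\Sigma$ has a critical solution of depth $\ge e^{-\varepsilon t}$. In the continuous case all its derivatives are subexponential.

Proof: We may take $\varepsilon$ small and non-exceptional in vi)(a). Cut $w$ and $q$ off smoothly on the left, and convolve them with $\kappa=1/\cosh\varepsilon t$. Since $|\kappa^{(j)}|\le c_j\kappa$, a partition of unity shows that the convolutions $\tilde w,\tilde q$ exist and are subexponential with all their derivatives. Both residuals become $O(e^{-\varepsilon t})$, with all their derivatives.

For unit vectors $\zeta\in Q^+$ we have

$$e^{\varepsilon t}\zeta^T\tilde q(t)\ge\int_{t_0}^te^{\varepsilon\tau}\zeta^Tq(\tau)\,d\tau\to\infty ,$$

uniformly in $\zeta$ by Dini's theorem. Correct $\tilde w$ by a term $O(e^{-\varepsilon t})$. The result $y$ satisfies $\zeta^TCy\ge\frac12\zeta^T\tilde q\ge e^{-\varepsilon t}$. Finally $\zeta^T\tilde q$ has order $0$, because it dominates a multiple of the local averages of $\zeta^Tq$.

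**Lemma 3 (rescaling):** In the continuous case, let $B$ have entries in $\mathbb F$, and let $y$ be a solution with $\operatorname{ord}|y|<\infty$. Then there are a critical system $\Sigma_0=(E_0,B_0,C_0,Q_0)$ with constant data, and matrices $F,G,H,B_1,C_1$ over $\mathbb F$, such that identically in $w$

$$EG=HE_0,\quad (EGw)'-BGw=H\big((E_0w)'-(B_0+B_1)w\big),\quad CG=F(C_0+C_1). \tag{4}$$

They have the following properties.

(a) $B_1$, $C_1$ and the distance between the preimage $F^{-1}Q$ and $Q_0$ are exponentially small.

(b) $\operatorname{ord}\eta^TG=\operatorname{ord}\eta^Ty$ and $\operatorname{ord}\zeta^TF=\operatorname{ord}|\zeta^TCy|$ for all $\eta,\zeta$.

(c) If $y$ has depth $\ge e^{\beta t}$, then for each $\varepsilon>0$ there is a vector $c$ over $\mathbb F$ such that $|c|\le e^{\varepsilon t}$ and $Fc$ has depth $\ge\frac12e^{\beta t}$.

(d) For each $\varepsilon>0$ there is a solution $Gw$ of $\Sigma$ such that $w$ and all its derivatives are subexponential, and $CGw+Fc\in Q$ whenever $|c|\le e^{-\varepsilon t}$.

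Proof: On vectors over $\mathbb F$ consider the seminorms

$$\omega(\eta)=\operatorname{ord}\eta^Ty,\qquad\alpha(\zeta)=\operatorname{ord}|\zeta^TCy|.$$

Choose an orthonormal basis $\xi_i$ for $\omega(E^T\cdot)$. Extend the vectors $E^T\xi_i$ to an orthonormal basis $\eta_i$ for $\omega$. Choose an orthonormal basis $\zeta_i$ for $\alpha$. Let the columns of $H,G,F$ be the respective dual bases, taken in the annihilators of the three kernels. Then (b) holds. With $w=(\eta_i^Ty)$ and $v=(\zeta_i^TCy)$ we have

$$\operatorname{ord}w\le0,\qquad\operatorname{ord}|v|\le0,\qquad\operatorname{ord}(y-Gw)=\operatorname{ord}|Cy-Fv|=-\infty .$$

Thus $c=v(t)$ satisfies the inequalities in (c) for arbitrarily large real $t$, and ii) gives (c).

Put $\xi^*=E^T\xi'+B^T\xi$. Since $(\xi^*)^Ty=(\xi^TEy)'$, we have $\omega(\xi^*)\le\omega(E^T\xi)$. Also $\omega(C^T\zeta)\le\alpha(\zeta)$. Hence the matrices with rows $(\xi_i^*)^TG$ and $\zeta_i^TCG$ are bounded. Write them as $B_0+B_1$ and $C_0+C_1$, with $B_0,C_0$ real and $B_1,C_1$ of negative order. Let $E_0$ be the projection onto the coordinates belonging to the $\xi_i$. Testing against the $\xi_i$, the $\zeta_i$ and the kernels verifies (4). Moreover $(E_0w)'-B_0w$ and $C_0w-v$ have negative order.

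Let $Q_0=\lim F^{-1}Q$. Then iii) gives (a). By compactness of the unit sphere and ii), for each real $\nu$ there is $h\in\mathbb F$ such that for all $c$

$$\operatorname{dist}(c,F^{-1}Q)\le e^{-\nu t}|c|+h\operatorname{dist}(Fc,Q).$$

So $\operatorname{dist}(v,F^{-1}Q)$ has order $-\infty$. The point $q\in Q_0$ nearest to $v$ therefore satisfies $\operatorname{ord}|q-v|<0$. By orthonormality, $\operatorname{ord}|\zeta^Tv|=0$ for real $\zeta\ne0$. Hence $\operatorname{ord}\zeta^Tq=0$ for $\zeta\in Q_0^+\setminus\{0\}$, and lemma 2 applies to $\Sigma_0$.

For (d), take $\varepsilon$ small compared with the rates in (a). Take a solution of $\Sigma_0$ of depth $\ge e^{-\varepsilon t/2}$ from lemma 2, and correct it for $B_0+B_1$ by vi)(a). For the corrected function $w$, the vector $(C_0+C_1)w$ has depth $\ge e^{-\varepsilon t}$ in $F^{-1}Q$.

**Lemma 4:** Let $y$ be a solution of $\Sigma$ that is $O(t^a)$ with all its derivatives. For real $b$, let $U_b\subset Z$ be the annihilator of the real vectors $\zeta$ with $\deg\zeta^TCy<b$. For every $\nu$, the equation in (3) has a solution $y_1=O(t^{a+1})$ with

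$$\operatorname{dist}(Cy_1+t^{b-n}u,\,Q)=O(t^{-\nu})\quad\text{uniformly for }u\in U_b,\ |u|\le1 .$$

Proof: In the continuous case substitute $t=e^s$, which replaces $B$ by $e^sB$. Lemma 3(d) gives a solution $\tilde y=O(t^{a+1})$ with $C\tilde y+Fc\in Q$ for $|c|\le t^{-1/2}$.

In the discrete case fix a large integer $p$ and put $x=Ey$. Then

$$\sum_{j=1}^p\frac{x^{(j)}}{j!}+r=By,\qquad Cy\in Q, \tag{5}$$

where $r$ is the derivative of order $p+1$ of $\int_0^1x(t+\tau)(1-\tau)^p\,d\tau/p!$. Hence $\operatorname{ord}r(e^s)\le a-p-1$. Now (5) is a continuous system of the form (3) in the unknown $(y,x',\dots,x^{(p-1)},r)$. Lemma 3(b),(d) gives $\tilde y$ as before, with $\tilde r$ and $\tilde x^{(p+1)}$ both $O(t^{a-p})$. So $\tilde y$ satisfies the difference equation up to $O(t^{a-p})$. For large $p$ its correction by vi)(b) is $O(t^{-\nu})$ and $O(t^{a+1})$.

In either case write a column of $F$, as a function of $t$, in the form $v=\sum f_iv_i$. Here the $v_i$ are at most $n$ real vectors, and the $f_i$ have distinct degrees $\beta_i$. By lemma 3(b), $U_b$ is spanned by the $v_i$ with $\beta_i\ge b$, collected from all columns. With $\Delta$ the forward difference,

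$$t^j\Delta^jf_i/f_i\to\beta_i(\beta_i-1)\cdots(\beta_i-j+1).$$

By Vandermonde's determinant, $f_iv_i$ is a combination of the $t^j\Delta^jv$, $j<n$, with bounded coefficients. Hence $t^{b-n}u$ is a combination of the columns of the $F(t+j)$, $j<n$, with coefficients $O(1/t)$. Take $y_1(t)=\sum_{j<n}\tilde y(t+j)$.

**Lemma 5 (alternative for critical systems):** A critical system satisfies at least one of the following, for a suitable integer $N$:

$$\text{for arbitrarily small }\lambda>0\text{ there is }f\text{ with }Bf=\lambda Ef,\ Cf\in Q\setminus(-Q); \tag{6}$$

$$\text{there is a solution with }|y|\le t^N\text{ and depth}\ge t^{-N}. \tag{7}$$

One $N$ serves for all critical members of a semialgebraic family of systems. It is computable if the family has rational coefficients.

Proof: We may assume $Q$ pointed and $Z\ne0$. Let $y$ be critical and fix $\zeta_0\in(Q^+)^o$. Let $L$ be an exponent from iv) valid for all quotients of $\Sigma$, and write $M^*=L(M+2)+1$. Applying iv) with $\rho=t^{-M-2}$ gives the following rule.

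*Gluing.* Let $y_1$ solve the equation, with $\operatorname{dist}(Cy_1+t^bu,Q)=O(t^{-\nu})$ for $u\in U$, $|u|\le1$. Let $y_2=O(t^\gamma)$ solve $\Sigma/U$ with depth $\ge t^{\gamma-M}$. If $\gamma+M^*\le b$ and $\nu>M^*-\gamma$, then $y_1+y_2$ has depth $\ge t^{\gamma-M^*}$ for $\Sigma$.

Indeed, $Cy_2+u$ has depth $\ge t^{\gamma+2-M^*}$ for some $u\in U$ with $|u|\le t^{\gamma+M^*}$, and $Cy_1-u$ lies within $O(t^{-\nu})$ of $Q$.

1) *There is $M$ such that, whenever $\deg Cy+M\le\gamma\le0$, some solution is $O(t^\gamma)$ and has depth $\ge t^{\gamma-M}$.* Here $\deg Cy=-\infty$ is allowed.

We use induction on $n$. For $n=0$ the zero solution will do. Let $M_1$ serve for the proper quotients, and put

$$M=2d+n+2+2M_1^*,\qquad a=\gamma-2d-1,$$

$$m_j=\int_j^{j+1}\zeta_0^TCy,\qquad S_k=\max_{j\ge0}\,(j+1)^{-a}m_{k+j}.$$

Since $\deg Cy+1<a$, the maximum is attained, say at $j_k$. It is positive by criticality. If $j_k\le J$ for all $k$, then

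$$S_k\ge\Big(\frac{J+2}{J+1}\Big)^{-a}S_{k+1}.$$

As $a<0$, the sequence $m_k\le S_k$ would decay exponentially, contradicting criticality.

So we can choose $k_i$ with $j_{k_i}\ge2^{i^2}$. The function

$$z(t)=\sum_i2^{-i}\,Cy(t+k_i)/S_{k_i}$$

has values in $Q$ and local averages $O(t^a)$, and $\deg z\ge a-1$. Mollification keeps these properties. Lemmas 1 and 4 now give $y_1=O(t^\gamma)$ as required for gluing, with $U=U_{a-1}\ne0$ and $b=a-1-n$. Apply the induction hypothesis to the original $y$ in $\Sigma/U$, with exponent $b-M_1^*\ge\deg Cy+M_1$. Gluing gives depth $\ge t^{b-2M_1^*}=t^{\gamma-M}$.

2) Suppose (6) fails. For small $\lambda>0$, the set $\{f\mid Cf\in Q,\ |(\lambda E-B)f|\le1\}$ has as its recession cone a subspace of $\ker C$. So $|Cf|$ is bounded on this set, and by iv) the bound is at most $\lambda^{-P}$ for some integer $P$.

The Laplace transform $\hat y(\mu)$ satisfies $C\hat y\in Q$ and $(\lambda E-B)\hat y=O(1)$ as $\mu\downarrow0$. Here $\lambda=\mu$ in the continuous case and $\lambda=e^\mu-1$ in the discrete case. Taking $\mu=1/T$ gives $\int^T|Cy|=O(T^P)$. By mollification and lemma 1, we may assume that the critical solution $y$ is $O(t^{P+2d})$ with all its derivatives.

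3) Let $M$ serve in 1) for $\Sigma$ and all its quotients, and put $g=M+M^*+n$. The subspaces $U_{-jg}$ belonging to $y$ increase with $j$. So $U:=U_{-jg}=U_{-(j+1)g}$ for some $0\le j\le n$. In $\Sigma/U$ we then have $\deg Cy<-(j+1)g$.

Apply 1) to $\Sigma/U$ with $\gamma=M-(j+1)g$. Since $\gamma+M^*=-jg-n$, the result can be glued to the solution from lemma 4. This gives (7) with

$$N=\max\{P+2d+2,\ (n+1)g+M^*\}.$$

This number depends only on $L$, $P$ and the dimensions, so iv) gives the last assertions.

**Note:** Let $f,\lambda$ be as in (6). Then $y_f=e^{\lambda t}f$, or $y_f=(1+\lambda)^tf$ in the discrete case, solves $\Sigma$. Suppose $|y|\le e^{\varepsilon t}$ and $y$ has depth $\ge e^{-\varepsilon t}$ for $\Sigma/\mathbb RCf$. If $\varepsilon$ is small compared with $\lambda$, then $Cy_f$ exceeds the multiple of $Cf$ required in iv). Hence

$$y+y_f\text{ and }y+2y_f\text{ have norm}\le e^{2\lambda t}\text{ and depth}\ge e^{-\lambda t}\text{ for }\Sigma. \tag{8}$$

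In the continuous case the same holds over the real closed field $\mathbb L$.

**Lemma 6:** If $\Sigma$ has a solution of at most exponential growth with $Cy\in Q^o$, then it has such a solution of depth $\ge e^{-ct}$ for some $c$.

Proof: We work with sequences in the discrete case, and mollify $y$ in the continuous case. Let $P_j$ be the cone of values $Ey(j)$ of exponentially bounded solutions on $[0,\infty)$. These cones decrease, so $P_j$ and $P_{j+1}$ have the same span for some $j$.

After adding a solution to $y$, we may assume that $Ey(j+1)$ is relatively interior to $P_{j+1}$. For small $\varepsilon>0$, the vector $Ey(j+1)-\varepsilon Ey(j)$ then equals $Ey_1(0)$ for an exponentially bounded solution $y_1$. Define

$$\tilde y(t)=y(j+t)\ \text{ on }[0,1),\qquad\tilde y(t+1)=\varepsilon\tilde y(t)+y_1(t).$$

This is an exponentially bounded solution, and its depth is at least a constant times $\varepsilon^t$.

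## 4. Theorems

**Theorem 1:** In the continuous case, let $B$ have entries in $\mathbb F$. Let $y$ solve (3) with $\operatorname{ord}|y|<\infty$ and depth $\ge e^{\beta t}$. Then for all real $\gamma_i>\operatorname{ord}y_i$ and $\beta'<\beta$ there is a solution $Y$ over $\mathbb T$ with

$$|Y_i|\le e^{\gamma_it}\ \text{ for each coordinate},\qquad\text{depth}\ge e^{\beta't}. \tag{9}$$

Proof: A *$k$-family* is a matrix $Y$ over $\mathbb L$, with at least one column, such that

$$(EY)'-BY=\ell_k'\,EYc \tag{10}$$

for some bounded matrix $c$ over $\mathbb L$. We prove two statements for every $k$.

$(S_k)$ For each $\varepsilon>0$, every critical continuous system with constant data has a $k$-family whose columns have norm $\le e^{\varepsilon t}$ and depth $\ge e^{-\varepsilon t}$.

$(T_k)$ Under the hypotheses of the theorem there is a $k$-family whose columns satisfy (9).

1) $(S_0)$ holds. Take constant vectors of positive depth that span $V$. Since $E$ is surjective and $\ell_0'=1$, they satisfy (10).

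2) $(S_k)$ implies $(T_k)$. Apply lemma 3. Let $W$, with matrix $c$, be a $k$-family for $\Sigma_0$ with small $\varepsilon$. By vi)(c), the equation

$$\Xi'=(B_0+B_1)E_0^-\Xi+\ell_k'\,\Xi c+B_1W$$

has a solution with $\operatorname{ord}\Xi\le\operatorname{ord}B_1+\varepsilon$. By (4), $Y=G(W+E_0^-\Xi)$ satisfies (10).

By lemma 3(a), the columns of $(C_0+C_1)(W+E_0^-\Xi)$ have depth $\ge e^{-2\varepsilon t}$ in $F^{-1}Q$. By (c), the columns of $Y$ then have depth $\ge\frac12e^{(\beta-3\varepsilon)t}$. By (b), their coordinates have order at most $\operatorname{ord}y_i+\varepsilon$. For small $\varepsilon$ this gives (9).

3) $(T_k)$ implies $(S_{k+1})$. We use induction on $n$ and lemma 5.

If (6) holds, take $\lambda<\varepsilon/2$ and a $(k+1)$-family for $\Sigma/\mathbb RCf$ with a much smaller exponent. Replace each column $v$ by the two columns $v+y_f$ and $v+2y_f$. The old columns are real combinations of the new ones, so (10) persists. The bounds follow from (8).

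If (7) holds, substitute $t=e^s$ and apply $(T_k)$ in the variable $s$. Then substitute $s=\log t$ in the resulting series. The factor $\ell_k'$ in (10) becomes $\ell_{k+1}'$, and the bounds become powers of $t$.

4) Take $k$-families satisfying (9) with slightly better exponents. Among any $d+1$ columns of $EY$, one is a combination of the others with bounded coefficients. After deleting or repeating columns, all the families therefore have the same number of columns.

Pass to a nonprincipal ultrapower $\mathbb T^*$ over $k$. We obtain $Y,c$ and $z=(\ell_k)_k$ with $(EY)'-BY=z'EYc$. The convex valuation ring

$$\mathcal O^*=\{f\in\mathbb T^*\mid|f|\le\ell_k\text{ for all }k\in\mathbb N\}$$

contains $z$ and the entries of $c$. It meets $\mathbb T$ in the bounded elements.

Adjoin a column $a$ of indeterminates, and extend the derivation to $\mathbb K=\mathbb T^*(a)$ by $a'=-z'ca$. Then $Ya$ solves the equation in (3) exactly.

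Let $\mathcal O$ be the Gauss extension of $\mathcal O^*$ to $\mathbb K$. Every nonzero element of $\mathbb K$ has the form $gu$, with $0<g\in\mathbb T^*$ and $u$ a unit of $\mathcal O$. Extend the order of the residue field so that the residues of the $a_j-1$ are positive infinitesimals. Call $gu$ positive if the residue of $u$ is positive. Then $\mathbb K$ is an ordered field, $\mathcal O$ is convex, $\ell_k>\mathcal O$ for all $k$, and $1<a_j<2$. By concavity of the depth, $Ya$ satisfies (9).

It remains to show that $\mathbb K$ is a pre-H-field. Put

$$I=\{f\in\mathbb K\mid|f|\le\ell_k'\text{ for all }k\}.$$

This is an $\mathcal O$-module, because $\ell_k\ell_{k+1}'=\ell_k'$. In $\mathbb T$, and therefore in $\mathbb T^*$,

$$|f|\le\ell_{k+1}\Rightarrow|f'|\le\ell_k',\qquad g\ge\ell_k\Rightarrow g'/g\ge\ell_{k+2}' .$$

The first implication shows that the derivatives of elements of $\mathcal O^*$ lie in $I$, and hence so do the $a_j'$. By the product and quotient rules, $f'\in I$ for all $f\in\mathcal O$.

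Now let $h=gu>\mathcal O$. Then $g\ge\ell_k$ for some $k$, and

$$h'/h=g'/g+u'/u\ge\tfrac12\ell_{k+2}' .$$

So $h'>0$. For $f\in\mathcal O$ we get $|f'h/h'|\le2/\ell_{k+2}$, which lies in the maximal ideal. Thus $\mathbb K$ is a pre-H-field extending $\mathbb T$, and i) completes the proof.

We now bring (1) and (2) into the form (3). Let

$$\hat R=\{\tau(1,x,v)\mid\tau>0,\ (x,v)\in R\},\qquad E(\tau,x,v)=(\tau,x).$$

Put $B(\tau,x,v)=(0,v-x)$ for (1) and $B(\tau,x,v)=(0,v)$ for (2). Call a subspace $V$ *admissible* if $BV\subset EV$ and $\hat R\cap V$ has interior points in $V$. Let $\Sigma_V$ be the system on $V$ with $X=EV$, $C=\mathrm{id}$ and $Q=\overline{\hat R\cap V}$. Since $Q^o\subset\hat R$, a solution of $\Sigma_V$ in $Q^o$ yields a solution of (1) or (2).

Conversely, let $y$ be a homogenized solution, mollified in the case of (2). The spans of its tails decrease to an admissible subspace $V$, and we discard an initial segment so that all tails span $V$. A convergent average of all forward translates, with positive weights, then lies in $Q^o$, since no nonzero $\zeta\in Q^+$ vanishes on a tail. In the discrete case such weights always exist. For (2) with exponentially bounded $x$ we take rapidly decreasing exponential weights, and the average is exponentially bounded.

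**Theorem 2 (continuous time):** Let $R$ be convex and semialgebraic. Then (2) has a solution of at most exponential growth if and only if there are $x\in\mathbb T^m$ and $c\in\mathbb R$ with $(x,x')\in R$ and $|x|\le e^{ct}$. If $R$ is given with rational coefficients, this is decidable.

Proof: Necessity follows from the preceding reduction, lemma 6 and theorem 1. For sufficiency, realize $x$ as a germ by i) and translate in time. The condition is a first-order sentence about $\mathbb T$, because the multiples of $e^{ct}$ are defined by $g'=cg$, $c'=0$.

**Theorem 3 (discrete time):** It is decidable whether (1) has a solution, for a convex semialgebraic $R$ given with rational coefficients. For a semialgebraic family of convex sets $R_b$, the set of $b$ for which (1) has a solution is semialgebraic.

Proof: By i) it suffices to express solvability by a first-order formula over $\mathbb T$, effectively and uniformly in the parameters. Real numbers are the constants of $\mathbb T$, so we may quantify over real matrices and subspaces. We quantify first over an admissible $V$. With $A=E+B$, we seek a sequence in $Q^o$ with $Ey_{t+1}=Ay_t$.

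1) *Removal of superexponential growth.* Consider the following first-order condition on a subspace $W\subset V$.

(11) For all $w\in W$ and $\varepsilon>0$ there are $z_0,\dots,z_{2d}\in W$ with $Ez_0=0$ and $Ez_{t+1}=Az_t$, such that $\operatorname{dist}(z_t,Q)\le\varepsilon$ for $t<d$ and $\operatorname{dist}(z_d-w,Q)\le\varepsilon$.

Suppose (11) holds and there is a solution $y$ in $Q^o+W$. The states from which $j$ steps within $W$ are possible form decreasing subspaces of $X$, which are constant from $j=d$ on. So $z_0,\dots,z_d$ extends to an infinite solution of the equation in $W$.

For $j=d,d+1,\dots$ in turn, choose $w\in W$ with $y_j+w\in Q^o$. Add to $y$ a corresponding $z$, started at time $j-d$. For small $\varepsilon$ this puts $y_j$ into $Q^o$ and keeps $y_d,\dots,y_{j-1}$ there. Each term is changed only finitely often. We obtain a solution in $Q^o$ for $t\ge d$.

Conversely, suppose (1) is solvable, and take $V$ as constructed above. We show that for some $W$ satisfying (11) there is an exponentially bounded solution in $Q^o+W$.

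Let $S$ be a convex set with interior points, contained in a convex cone $P$. Let $u(S,P)$ be the annihilator of those members of $P^+$ that are bounded on $S$. Then $S$ is bounded modulo $u(S,P)$. The convex set $S-P$ is a neighbourhood of $0$, and every functional bounded above on it vanishes on $u(S,P)$. By separation, $S-P$ contains $u(S,P)$ plus a small ball.

Let $\mathcal T$ be the cone of all solutions in $Q$, and let $\mathcal T_1$ be its part with $|Ey_0|\le1$. At each time the values of these solutions span $V$. Let $P$ be the cone of initial states $Ey_0$, and put

$$X_t=u(\{Ey_t\mid y\in\mathcal T_1\},P),\qquad W_t=u(\{y_t\mid y\in\mathcal T_1\},Q),$$

$$\mathcal T(X_t)=\{y\in\mathcal T\mid\operatorname{dist}(Ey_0,X_t)\le1\}.$$

The tails of $\mathcal T_1$ from time $t$ lie in a multiple of $\mathcal T(X_t)$. Conversely, for each $y\in\mathcal T(X_t)$ there is $\tilde y\in\mathcal T$ such that $y+\tilde y$ is a fixed multiple of such a tail, by the property of $S-P$.

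Hence a member of $Q^+$ is bounded at time $t$ on $\mathcal T_1$ exactly if it is bounded at time $0$ on $\mathcal T(X_t)$. The same holds for members of $P^+$ at times $t+1$ and $1$. So $W_t$ and $X_{t+1}$ are monotone functions of $X_t$. Since $X_0=(P^+)^\perp\subset X_1$, we get $X_{d+1}=X_d$, and $W=W_d$ contains all the $W_t$.

By homogeneity, for $y\in\mathcal T$ both $\operatorname{dist}(Ey_{t+1},X_d)$ and $\operatorname{dist}(y_t,W)$ are at most a constant times $\operatorname{dist}(Ey_t,X_d)$. So $y$ is exponentially bounded modulo $W$. Lemma 1 gives the required solution in $Q^o+W$.

To prove (11), choose $y\in\varepsilon\mathcal T_1$ with $y_d-w\in Q$. The initial state and $y_0,\dots,y_{2d}$ modulo $W$ are $O(\varepsilon)$, uniformly in this choice. Thus $(y_0,\dots,y_{2d})$ lies within $O(\varepsilon)$ of the linear space of finite solutions in $W$ with initial state $0$. This is (11).

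2) *Removal of exponential rates.* Put $K=\overline{Q+W}$, so that $K^o=Q^o+W$. We quantify over a subspace $V'$ that meets $K^o$ and satisfies $AV'\subset EV'$. We also quantify over a diagonalizable map $\Lambda$ on $V'$ with positive eigenvalues. We require that $\Lambda$ induce a map $\Lambda_X$ on $EV'$, and that $A_t=\Lambda_X^{-t-1}A\Lambda^t$ converge to some $A_\infty$.

By iii), the cones $K_t=\Lambda^{-t}(K\cap V')$ have a limit $K_\infty$. Both convergences are exponentially fast. Let $\Sigma_\infty$ be the system

$$Ew_{t+1}=A_\infty w_t,\qquad w_t\in K_\infty .$$

The sign of $\sum c_i\mu_i^t$ for large $t$ is a first-order function of the $c_i$ and the $\mu_i>0$. Therefore the systems $\Sigma_\infty$ and their quotients form an effectively given semialgebraic family.

Call a system *robust* if, for every $\varepsilon>0$, it has a solution of norm $\le e^{\varepsilon t}$ and depth $\ge e^{-\varepsilon t}$. Suppose $\Sigma_\infty$ is robust. Take $\varepsilon$ small and correct the solution for $A_t$ by vi)(a). Then $w_t$ is interior to $K_t$, and $\Lambda^tw_t$ is a solution in $K^o$ for large $t$.

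Conversely, let $y$ be an exponentially bounded solution in $K^o$. We show that some $\Sigma_\infty$ is critical. By lemma 6 we may assume that $y$ has depth $\ge e^{-ct}$. Put

$$\rho(\eta)=\limsup|\eta^Ty_t|^{1/t},$$

and let $V'$ be the annihilator of $\{\rho=0\}$. The distance of $y_t$ from $V'$ decays faster than every exponential, so $V'$ meets $K^o$. Since $\rho(A^T\xi)=\rho(E^T\xi)$, we have $AV'\subset EV'$.

Choose a basis of functionals on $V'$ adapted to the filtration by $\rho$, extending such a basis of the functionals $E^T\xi$. Let $\Lambda$ be diagonal in this basis, with the values of $\rho$ as entries. The identity $\rho(A^T\xi)=\rho(E^T\xi)$ shows that $A_t$ converges.

Project $y$ into $V'$ and put $w_t=\Lambda^{-t}y_t$. This sequence is subexponential and satisfies $\Sigma_\infty$ up to exponentially small errors. The same is true of

$$\tilde w=\sum_{j<\dim V'}\Lambda^jw,$$

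because $\Lambda K_\infty=K_\infty$ and $\Lambda_XA_\infty=A_\infty\Lambda$.

If $\zeta\in K_\infty^+$ and $\zeta^T\tilde w$ is exponentially small, then so is each $\zeta^T\Lambda^jw$. By Vandermonde's determinant, so is the value on $w$ of each eigencomponent of $\zeta$. By the choice of the basis this forces $\zeta=0$. Lemma 2, with $q$ the point of $K_\infty$ nearest to $\tilde w$, shows that $\Sigma_\infty$ is critical.

3) *Critical systems.* It remains to find a first-order property that is implied by criticality and implies robustness. Let $N$ be the integer of lemma 5 for the family in 2), including all quotients. Put $p=2N+2d+2$. Call a discrete system $\Sigma$ of the family *good* if one of the following holds.

(a) For arbitrarily small $\lambda>0$ there is $f$ as in (6) such that $\Sigma/\mathbb RCf$ is good.

(b) There is $Y$ over $\mathbb T$ with norm $\le t^{N+1}$, depth $\ge t^{-N-1}$, and
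$$\Big|\sum_{j=1}^p(EY)^{(j)}/j!-BY\Big|\le t^{N-p}.$$

The recursion ends after at most $n$ steps. The element $t$ is defined by $t'=1$ up to a harmless translation. So goodness is first-order.

A critical system is good, by induction on $n$. If it satisfies (6), its quotients are critical, and (a) holds. If it satisfies (7), mollify that solution and form (5), in which $\operatorname{ord}r(e^s)\le N-p-1$. Theorem 1, applied in the variable $s=\log t$, gives (b).

A good system is robust, again by induction. In case (a) this is (8). In case (b), realize $Y$ in a Hardy field. Then $(EY)^{(p+1)}=O(t^{N-p})$, so $Y$ satisfies the difference equation up to $O(t^{N-p})$. Its correction by vi)(b) is $O(t^{-N-2})$, which leaves depth $\ge\frac12t^{-N-1}$.

Thus (1) is solvable if and only if there are $V,W,V',\Lambda$ as above, with $W$ satisfying (11), such that $\Sigma_\infty$ is good.

## 5. The vector-maximum problem: an application

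Let $T$ be a convex semialgebraic set of triples $(x,v,b)$, meaning that the stock $x$ can be turned into the stock $v$ while the net output $b$ is delivered. The outputs that can be sustained forever form the set

$$\Gamma=\{b\mid\text{there is a sequence with }(x_t,x_{t+1},b)\in T\text{ for all }t\ge0\}.$$

Let $S$ be a semialgebraic ordering cone. As in [1], $\bar b\in\Gamma$ is called *$S$-maximal* if no $b\in\Gamma$ has $b-\bar b\in S^o$. It is *efficient* if no $b\in\Gamma$ has $b-\bar b\in S\setminus\{0\}$.

**Corollary:** $\Gamma$ is convex and semialgebraic, and its sets of $S$-maximal and of efficient points are semialgebraic. If $T$ and $S$ have rational coefficients, it is decidable whether $\Gamma$ is closed, whether $S$-maximal or efficient points exist, and whether a given rational vector is such a point.

Proof: Convex combinations of programs are programs, so $\Gamma$ is convex. Apply theorem 3 to $R_b=\{(x,v)\mid(x,v,b)\in T\}$. Its proof defines $\Gamma$ by a first-order formula over $\mathbb T$. All the sets and properties mentioned are then first-order as well, and i) applies.

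No closedness assumption or constraint qualification is needed, although $\Gamma$ is a linear image of a convex set in an infinite-dimensional space.

**Note:** We obtain no useful bound on the complexity of the procedure, and programs with a prescribed initial stock are not covered. We do not know whether the growth restriction in theorem 2 can be dropped.
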